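\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Pd}{\mathcal P_d}
\newcommand{\IK}[1]{\mathcal I^\tau(#1)}
\newcommand{\CK}[1]{\overline C_{#1}}
\newcommand{\odelta}{\overline\Delta}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Average performance of the sparsest approximation:\\
a short proof, with a corrected error term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Key words:} sparse approximation; dictionary; $\ell_0$ minimization; sections of convex bodies.

{\bf AMS class:} 41A25, 41A45, 41A63, 52A20.

\begin{abstract}
Malgouyres and Nikolova estimated the volume of the data, in a ball of an arbitrary norm, that can be approximated to a given accuracy by $K$ elements of an arbitrary dictionary. We give a short proof of their estimate. It rests on one slicing inequality and on the observation that the neighborhoods of two subspaces meet inside an explicit elliptic cylinder.

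The upper bound we obtain is sharper than the original one. The original lower bound, as printed in 2008, is false for some dictionaries with nearly parallel elements. Ours holds for every dictionary. It differs by an explicit factor in the error term, and it implies the printed bound in all the cases where the original argument applies, and in many others. The bounds on the law and the expectation of the sparsity follow.
\end{abstract}

\section{Introduction}

\subsection{The problem and the known estimate}

Let $(\psi_i)_{i\in I}$ be a finite family spanning $\RR^N$, let $\|.\|$ be a norm with closed unit ball $B$, and let $\tau>0$. The sparsest approximation of $d\in\RR^N$ is given by
\[
(\Pd):\qquad \text{minimize }\ \#\{i\in I:\lambda_i\ne0\}
\quad\text{subject to}\quad \Big\|\sum_{i\in I}\lambda_i\psi_i-d\Big\|\le\tau .
\]
Write $\val(\Pd)$ for the minimum and $\IK K=\{d:\val(\Pd)\le K\}$. The data range over $\theta F$, where $\theta>0$ and $F$ is the closed unit ball of a second norm $f$. The task is to estimate the volume of $\IK K\cap\theta F$.

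The main result of Malgouyres and Nikolova is \cite[Theorem 2]{MN}; their Theorems 3--5 are deduced from it. Let $\V_K$ be the set of $K$-dimensional subspaces spanned by elements of the dictionary. With the constants recalled in \S\ref{notations}, the result asserts that for $\theta\ge\Delta_K\tau$,
\begin{multline}\label{old}
\CK K\tau^{N-K}(\theta-\hat\delta_K\tau)^K
-2\sum_{\{V_1,V_2\}}Q_{V_1,V_2}\,\tau^{N-k}(\theta+\hat\delta'_{K,k}\tau)^k\\
\le\big|\IK K\cap\theta F\big|_N\le \CK K\tau^{N-K}(\theta+\hat\delta_K\tau)^K .
\end{multline}
Here and below, the sum runs over unordered pairs of distinct members of $\V_K$, and $k=\dim(V_1\cap V_2)\le K-1$. The factor $2$ appears because \cite{MN} sums over ordered pairs. The numbers $\hat\delta'_{K,k}$ and $\Delta_K\ge\hat\delta_K$ are auxiliary constants in $[0,3\odelta]$.

\subsection{Our contribution}

Theorem \ref{main} states that for $\theta\ge\hat\delta_K\tau$,
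\begin{multline}\label{new}
\CK K\tau^{N-K}(\theta-\hat\delta_K\tau)^K
-\sum_{\{V_1,V_2\}}\gamma_{V_1,V_2}\,Q_{V_1,V_2}\,\tau^{N-k}\theta^k\\
\le\big|\IK K\cap\theta F\big|_N\le \CK K\tau^{N-K}\theta^K ,
\end{multline}
where $\gamma_{V_1,V_2}$ is given by a determinant.

\begin{itemize}
\item The whole argument consists of the proofs of Propositions \ref{slice} and \ref{pair} and of Theorem \ref{main}. The hard step in \cite{MN} is to measure the intersection of two cylinders. It uses a norm on each orthogonal complement, a splitting into three subspaces, a further norm built from this splitting, its extension to $\RR^N$, and two comparisons of norms. We replace all of this by the sum of two quadratic inequalities. The constants $\hat\delta'_{K,k}$ and $\Delta_K$ are no longer needed.

\item The hypotheses, the leading constant and the powers of $\tau/\theta$ are those of \eqref{old}, and the range of $\theta$ is at least as large. Apart from the factors $\gamma_{V_1,V_2}$, each term of \eqref{new} is at least as good as its counterpart in \eqref{old}.

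\item Some such factor is unavoidable, because \emph{the lower bound in \eqref{old} is false as printed}. Section \ref{example} gives a counterexample in the Euclidean plane. The splitting used in \cite{MN} exists only when all non-zero principal angles between $V_1$ and $V_2$ equal $\pi/2$. We recover \eqref{old} unchanged as soon as these angles are at least $\pi/6$ (Corollary \ref{compare}). The asymptotic formulas of \cite{MN} for volumes, probabilities and the expectation hold for every dictionary (Section \ref{stat}).
\end{itemize}

\subsection{Relation to other work}

We keep three ideas from \cite{MN}: the description of $\IK K$ as a union of cylinders, the lower bound for one cylinder by the triangle inequality, and the truncation of inclusion--exclusion at pairs. The same authors also published a note \cite{MNnote} and a journal version \cite{MNjournal}. We have not consulted the full texts of these two. All numbering, and our remarks on the error term, refer to the arXiv text \cite{MN}. We know of no other proof of the two-sided estimate.

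For Euclidean norms and data on a sphere, union bounds over the same subspaces are used by Ak\c{c}akaya and Tarokh \cite{AT} and by Mulayoff and Michaeli \cite{MM}. Up to normalization, $\CK K$ is the anisotropic Minkowski content of $F\cap\bigcup_{V\in\V_K}V$. Fry\v{s} \cite{Frys} computes this content for all compact rectifiable sets; his theorem identifies a limit, whereas \eqref{new} holds for fixed $\tau$. The fact that principal angles govern the overlap of two thickened subspaces is familiar in harmonic analysis, see \cite[\S6.6]{DP} and \cite[\S3]{LPSW}. None of these results is used here.

We do use the classical Brunn--Minkowski inequality \cite{Gardner}: for non-empty compact convex sets $S,S'\subset\RR^k$,
\begin{equation}\label{BM}
\big|\tfrac12(S+S')\big|_k\ge\sqrt{|S|_k\,|S'|_k}.
\end{equation}
It yields, by a standard argument, Brunn's principle that among parallel sections of a symmetric convex body the central one is the largest. Its only role is to replace the factors $\theta+\delta\tau$ by $\theta$, and Remark \ref{noBM} shows how to do without it.

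\subsection{Notations}\label{notations}

We write $|.|_k$ for the Lebesgue measure on a $k$-dimensional subspace, $\alpha(k)$ for the volume of the Euclidean unit ball of $\RR^k$, and $P_V$ for the orthogonal projector onto $V$. By convention $|\{0\}|_0=1$ and $0^0=1$. Let $\delta_1,\delta_2$ be the least constants such that $f\le\delta_1\|.\|_2$ and $\|.\|_2\le\delta_2\|.\|$, and put $\odelta=\delta_1\delta_2$. The constants of \cite{MN} are
\begin{gather*}
\CK K=\sum_{V\in\V_K}|P_{V^\perp}B|_{N-K}\,|V\cap F|_K,
\qquad
\hat\delta_K=\max_{V\in\V_K}\ \max_{u\in P_{V^\perp}B}f(u),\\
Q_{V_1,V_2}=\alpha(N-k)\,(2\delta_2)^{N-k}\,|V_1\cap V_2\cap F|_k .
\end{gather*}
Our $\hat\delta_K$ is the smallest value allowed by \cite[(17)]{MN}; a larger one only weakens \eqref{old}. Projectors do not increase $\|.\|_2$, so $\hat\delta_K\le\odelta$.

\section{Measuring a cylinder by its slices}

The base of the cylinder below is an arbitrary compact set. This lets us use one statement for both the main term and the error term.

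\begin{proposition}\label{slice}
Let $W\subset\RR^N$ be a subspace of dimension $k$, and let $D\subset W^\perp$ be compact and non-empty. Put $c=|D|_{N-k}\,|W\cap F|_k$ and $\delta=\max_Df$. For $\tau,\theta>0$:
\begin{itemize}
\item[(i)] $|(W+\tau D)\cap\theta F|_N\le c\,\tau^{N-k}\theta^k$;
\item[(ii)] $|(W+\tau D)\cap\theta F|_N\ge c\,\tau^{N-k}(\theta-\delta\tau)^k$ if $\theta\ge\delta\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
By Fubini's theorem the volume equals $\int_{\tau D}|S_u|_k\,du$, where $S_u=\{w\in W:f(u+w)\le\theta\}$. Let $u\in\tau D$. The triangle inequality gives
\[
\tfrac12(S_u-S_u)\subset\theta\,(W\cap F)
\qquad\text{and, if }\theta\ge\delta\tau,\qquad
(\theta-\delta\tau)(W\cap F)\subset S_u .
\]
The first inclusion and \eqref{BM}, applied to $S_u$ and $-S_u$, give $|S_u|_k\le\theta^k|W\cap F|_k$ (this is trivial if $S_u=\emptyset$ or $k=0$). The second gives $|S_u|_k\ge(\theta-\delta\tau)^k|W\cap F|_k$. Integrate over $\tau D$, whose measure is $\tau^{N-k}|D|_{N-k}$.
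\end{proof}

\section{Two cylinders meet inside an elliptic cylinder}

For distinct $V_1,V_2\in\V_K$, define
\[
M=2\big(P_{V_1^\perp}+P_{V_2^\perp}\big),\qquad
\gamma_{V_1,V_2}=\big(\text{product of the non-zero eigenvalues of }M\big)^{-1/2},
\]
the eigenvalues being counted with multiplicity.

\begin{proposition}\label{pair}
Let $W=V_1\cap V_2$ and $k=\dim W$. For all $\tau,\theta>0$,
\[
\big|(V_1+\tau B)\cap(V_2+\tau B)\cap\theta F\big|_N
\le\gamma_{V_1,V_2}\,Q_{V_1,V_2}\,\tau^{N-k}\theta^k .
\]
\end{proposition}

\begin{proof}
The matrix $M$ is symmetric and
\[
\langle Mx,x\rangle=2\|P_{V_1^\perp}x\|_2^2+2\|P_{V_2^\perp}x\|_2^2 .
\]
Hence $M$ has kernel $W$ and is positive definite on $W^\perp$. The set
\[
E=\{u\in W^\perp:\langle Mu,u\rangle\le(2\delta_2)^2\}
\]
is therefore an ellipsoid, of volume $\gamma_{V_1,V_2}\,\alpha(N-k)(2\delta_2)^{N-k}$.

If $x\in V_j+\tau B$, then $\|P_{V_j^\perp}x\|_2\le\delta_2\tau$. If this holds for both $j=1$ and $j=2$, then $\langle Mx,x\rangle\le(2\delta_2\tau)^2$, which means that $x\in W+\tau E$. Apply Proposition \ref{slice}(i) with $D=E$.
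\end{proof}

\begin{remark}
The intersection $(V_1+\tau B)\cap(V_2+\tau B)$ is invariant under translations by $W$. So it equals $W+\tau D$ for the compact set $D=W^\perp\cap(V_1+B)\cap(V_2+B)\subset E$. By Proposition \ref{slice}(i), one may thus replace $\gamma_{V_1,V_2}Q_{V_1,V_2}$ throughout by $|D|_{N-k}|W\cap F|_k$. This is the finer constant $Q'$ of \cite[(37)]{MN}, whenever the latter is defined.
\end{remark}

\section{Data with a solution of sparsity at most $K$}

\subsection{The main estimate}

\begin{theorem}\label{main}
Let the two norms and the dictionary be arbitrary, and let $K\in\{0,\dots,N\}$ and $\tau>0$. Then $\IK K$ is closed, and \eqref{new} holds for every $\theta>0$ such that $\theta\ge\hat\delta_K\tau$. In particular it holds for $\theta\ge\odelta\tau$.
\end{theorem}

\begin{proof}
We have $\val(\Pd)\le K$ if and only if $d\in U+\tau B$ for a subspace $U$ spanned by at most $K$ of the $\psi_i$. Every member of $\V_K$ is such a subspace. Since the dictionary spans $\RR^N$, every such subspace lies in a member of $\V_K$. Hence
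\[
\IK K=\bigcup_{V\in\V_K}(V+\tau B),
\]
and each $V+\tau B=V+\tau P_{V^\perp}B$ is closed.

Put $A_V=(V+\tau B)\cap\theta F$. Proposition \ref{slice}, with $W=V$ and $D=P_{V^\perp}B$, gives
\[
\CK K\tau^{N-K}(\theta-\hat\delta_K\tau)^K\le\sum_{V\in\V_K}|A_V|_N\le\CK K\tau^{N-K}\theta^K .
\]
If a point lies in exactly $n\ge1$ of the sets $A_V$, then $n-\binom n2\le1\le n$. Integrating over their union yields Bonferroni's inequalities
\[
\sum_{V\in\V_K}|A_V|_N-\sum_{\{V_1,V_2\}}|A_{V_1}\cap A_{V_2}|_N
\le\big|\IK K\cap\theta F\big|_N\le\sum_{V\in\V_K}|A_V|_N .
\]
Bounding each $|A_{V_1}\cap A_{V_2}|_N$ by Proposition \ref{pair} gives \eqref{new}. For $K=0$ and $K=N$, the sum over pairs is empty.
\end{proof}

\begin{remark}\label{noBM}
Inequality \eqref{BM} can be avoided. In the proof of Proposition \ref{slice}, the triangle inequality alone gives $S_u\subset(\theta+\delta\tau)(W\cap F)$, and so (i) with $\theta+\delta\tau$ in place of $\theta$ on the right. The same proofs then give \eqref{new} with $(\theta+\hat\delta_K\tau)^K$ in place of $\theta^K$ and $(\theta+\tau\max_Ef)^k$ in place of $\theta^k$. This is the shape of \eqref{old}. The gain from \eqref{BM} is that $\max_Ef$, which depends on the dictionary, never has to be estimated.
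\end{remark}

\subsection{Comparison with the original constants}

This subsection is not needed for Theorem \ref{main}; it only relates \eqref{new} to \eqref{old}. By the singular value decomposition, $V_1$ and $V_2$ have orthonormal bases $(e_i)$ and $(e_i')$ with $\langle e_i,e_j'\rangle=0$ for $i\ne j$ and $\langle e_i,e_i'\rangle=\cos\phi_i$, where $\phi_i\in[0,\pi/2]$. The $\phi_i$ are the principal angles \cite{BG}. The $e_i$ with $\phi_i=0$ span $W=V_1\cap V_2$, and those with $\phi_i=\pi/2$ span $V_1\cap V_2^\perp$. In particular, the splitting $V_1=W\oplus(V_1\cap V_2^\perp)$, used in \cite[(28)--(30)]{MN}, holds only if every $\phi_i$ is $0$ or $\pi/2$.

\begin{lemma}\label{angles}
For distinct $V_1,V_2\in\V_K$, we have $\gamma_{V_1,V_2}=2^{K-N}\big/\prod_{\phi_i\ne0}\sin\phi_i$.
\end{lemma}

\begin{proof}
The space $W^\perp$ is the orthogonal sum of $(V_1+V_2)^\perp$ and of the $K-k$ planes $\Span(e_i,e_i')$ with $\phi_i\ne0$. On the first summand, of dimension $N-2K+k$, the matrix $M$ acts as multiplication by $4$. In each plane, $e_i\pm e_i'$ are eigenvectors with eigenvalues $2(1\mp\cos\phi_i)$, whose product is $4\sin^2\phi_i$. So the non-zero eigenvalues have product $4^{N-K}\prod_{\phi_i\ne0}\sin^2\phi_i$.
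\end{proof}

\begin{corollary}\label{compare}
\begin{itemize}
\item[(i)] For every dictionary, \eqref{old} holds once each $Q_{V_1,V_2}$ is multiplied by $\gamma_{V_1,V_2}/2$, for any choice of $\hat\delta'_{K,k}\ge0$ and $\Delta_K\ge\hat\delta_K$.
\item[(ii)] It holds as printed if $\prod_{\phi_i\ne0}\sin\phi_i\ge2^{K-N-1}$ for every pair in $\V_K$. This is the case when all non-zero principal angles are at least $\pi/6$.
\end{itemize}
\end{corollary}

\begin{proof}
Assertion (i) follows from \eqref{new} term by term. By Lemma \ref{angles}, the condition in (ii) says that $\gamma_{V_1,V_2}\le2$. Finally, there are $K-k$ non-zero angles, and $K-k\le N-K$ because $\dim(V_1+V_2)\le N$. If each of their sines is at least $1/2$, the product is at least $2^{K-N}$.
\end{proof}

\section{Exact sparsity and statistical consequences}\label{stat}

Put $t=\tau/\theta$, and write the lower and upper bounds in \eqref{new} as $\theta^Na_K$ and $\theta^Nb_K$:
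\[
b_K=\CK Kt^{N-K},\qquad
a_K=b_K(1-\hat\delta_Kt)^K-\sum_{\{V_1,V_2\}}\gamma_{V_1,V_2}Q_{V_1,V_2}\,t^{N-k}.
\]
Set $a_{-1}=b_{-1}=\hat\delta_{-1}=0$ and $\mathcal D^\tau(K)=\{d:\val(\Pd)=K\}$. The next statement gives Proposition 4 and Theorems 3--5 of \cite{MN}, with the corrected error term.

\begin{corollary}
Let $d$ be uniformly distributed on $\theta F$, and let $K\in\{0,\dots,N\}$.
\begin{itemize}
\item[(i)] If $\theta\ge\hat\delta_K\tau$, then $a_K\le|F|_N\,\mathbb P(\val(\Pd)\le K)\le b_K$.
\item[(ii)] If $\theta\ge\tau\max(\hat\delta_K,\hat\delta_{K-1})$, then
\[
a_K-b_{K-1}\le\theta^{-N}\big|\mathcal D^\tau(K)\cap\theta F\big|_N
=|F|_N\,\mathbb P(\val(\Pd)=K)\le b_K-a_{K-1}.
\]
\item[(iii)] If $\theta\ge\tau\max_j\hat\delta_j$, then
\[
N-\frac1{|F|_N}\sum_{j=0}^{N-1}b_j\le\mathbb E(\val(\Pd))\le N-\frac1{|F|_N}\sum_{j=0}^{N-1}a_j .
\]
\end{itemize}
As $t\to0$, both probabilities equal $\CK Kt^{N-K}/|F|_N+O(t^{N-K+1})$, and
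\[
\mathbb E(\val(\Pd))=N-\frac{\CK{N-1}}{|F|_N}\,t+O(t^2).
\]
\end{corollary}

\begin{proof}
Assertion (i) is Theorem \ref{main}, since $|\theta F|_N=\theta^N|F|_N$. Subtracting the bounds for $K-1$ from those for $K$ gives (ii). As $\val(\Pd)\in\{0,\dots,N\}$, its expectation is $N-\sum_{j<N}\mathbb P(\val(\Pd)\le j)$, which gives (iii). Finally, $b_K-a_K=O(t^{N-K+1})$ because $k\le K-1$ for every pair.
\end{proof}

\section{Illustration: two close lines in the Euclidean plane}\label{example}

We show that the error term must depend on the angles. Take $N=2$, $K=1$, $\|.\|=f=\|.\|_2$, $\tau=1$ and $\theta\ge3$, with the dictionary
\[
\psi_1=(1,0),\qquad\psi_2=(1,\eta),\qquad\eta=\frac1{4\theta}.
\]
Then $\delta_2=\odelta=\hat\delta_1=1$ and $\CK1=8$. There is a single pair, for which $k=0$ and $Q_{V_1,V_2}=4\pi$. The condition $\theta\ge\Delta_1\tau$ is met, and the lower bound in \eqref{old} equals $8(\theta-1)-8\pi$.

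On the other hand, a point $(x,y)$ of $\IK1\cap\theta F$ satisfies $|x|\le\theta$, and either $|y|\le1$ or $|y-\eta x|\le\sqrt{1+\eta^2}\le5/4$. In both cases $|y|\le3/2$. Hence
\[
\big|\IK1\cap\theta F\big|_2\le6\theta .
\]
For $\theta=20$ the area is at most $120$, while \eqref{old} claims at least $152-8\pi>126$.

More generally, a valid error term for this dictionary must be at least $8(\theta-1)-6\theta=\frac1{2\eta}-8$. So no constant depending only on the norms, $N$ and $\#I$ can replace $Q_{V_1,V_2}$. By Lemma \ref{angles}, the error term in \eqref{new} is $2\pi\sqrt{1+\eta^2}/\eta$, which has the right order as $\eta\to0$.

\section{Conclusion and perspectives}

The estimate of Malgouyres and Nikolova follows from one slicing inequality used twice: with a projection of $B$ as base for the main term, and with an ellipsoid as base for the error term. Their leading constants $\CK K$ are confirmed for every dictionary. How small $\tau/\theta$ must be before the leading term dominates depends, however, on the principal angles.

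When many members of $\V_K$ are close to each other, the sum over pairs can exceed the main term unless $\tau/\theta$ is very small. The proof of Theorem \ref{main} gives a lower bound from any subfamily of $\V_K$, so one may first discard nearly redundant subspaces. We leave open how best to choose this subfamily as a function of $\tau/\theta$.

\end{document}
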